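# Exact worst-case rates for transform MCMC schemes on increasing events

Claude

*Autonomous unpublished manuscript*

## Abstract

The transform MCMC scheme of Bénézet, Gobet and Targino computes conditional expectations in factor copula models. It runs a preconditioned Crank–Nicolson chain with parameter $\kappa\in(0,1)$ inside the conditioning event, and its analysis assumes that the acceptance probability is bounded below. We determine what remains without this assumption when the event is increasing in the $D$ Gaussian inputs. Fix $\kappa$ and a lower bound on the probability of the event. The worst-case autocovariance of bounded functions at lag $n$ is then $n^{-\theta+o(1)}$, where
$$\theta=\theta_\star:=\frac1{\kappa^2}+\frac{2\kappa}{1-\kappa}\quad\text{if }2\le D=o(\log n),\qquad\theta=\frac1{\kappa^2}\quad\text{if }D/\log n\to\infty .$$
The main step is a dimension-free spectral gap for the chain of accepted moves. We apply this to the transform scheme in fixed dimension, with known event probability and independent draws on the complement. The known rates for heavy-tailed statistics remain valid on every increasing event. The worst-case $L_p$ order for the marginal distribution functions is $\min(1/2,\theta_\star/p)$, and a linear one-factor model attains it. We also verify the acceptance assumption for the Student factor model, where it had been left open.

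MSC 2020: 60J22, 65C05, 62H05, 60E15

KEYWORDS: copula model, Markov chain Monte Carlo, increasing event, polynomial ergodicity

## 1 Introduction

### 1.1 Statement of the problem

Let $\mathcal Z$ have the standard Gaussian law $\pi$ on $\mathbb R^D$, and let $\mathcal X$ have prescribed marginals and the copula of $\mathcal Y=\Phi(\mathcal Z)$. The quantity of interest is
$$\mathbb E\big(g(\mathcal X)\mid \mathcal Z\in A\big).$$
The scheme of [BGT21] learns the marginals of $\mathcal Y$ while it samples. Its engine is the preconditioned Crank–Nicolson (pCN) chain with rejection, also used in [GL15]: from $z\in A$, propose $\kappa z+\sqrt{1-\kappa^2}\,\xi$ with $\xi\sim\pi$, and move if the proposal lies in $A$. Let $h(z)$ be the probability of moving. The convergence results of [BGT21] apply to this chain through their condition (A.4), which reads
$$\inf_{A}h>0.\tag{1.1}$$
This condition is assumed, and not verified, for their financial application [BGT21, Section 3.2.2].

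In that application $A$ is *increasing*: if $z\in A$ and $z'\ge z$ coordinatewise, then $z'\in A$. We ask how far the results extend under this property alone. There are two difficulties.

- An increasing set can be far from convex, so the chain might be slow even after rejections are discarded. We show that this does not happen: accepted moves mix geometrically, at a rate bounded below in terms of $\kappa$ and $\pi(A)$ only (Theorem 2.1).
- Condition (1.1) can fail, and one must find how small $h$ can be, and on how large a set. The answer changes when $D$ is of order $\log n$ (Theorem 2.3). For the value $\kappa=0.9$ used in [BGT21], the worst-case exponent falls from about $19.23$ to about $1.23$.

For pCN with a target $e^{-\Psi}d\pi$, spectral gaps are known under Lipschitz, convexity or quasiconvexity conditions on a finite potential $\Psi$ [HSV14, ALPW24, KR26]. Subgeometric rates are known for Hölder potentials [DFM16]. These conditions do not cover the indicator of a general increasing set.

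Chains restricted to increasing sets have been studied on the discrete cube, for moves of one coordinate at a time [DM14, FF25, CSY25, CP26]. We use the Poincaré inequality of [FF25]. It does not by itself control pCN, which moves all coordinates at once and may have no spectral gap.

The idea of separating accepted moves from holding times is used in [DL18]. The passage from a weak Poincaré inequality to polynomial decay follows [Lig91, ALPW22], and reverse hypercontractivity is applied to mixing in [MOS13]. Our high-dimensional example is in the spirit of the unions of many rare increasing events in [Tal96].

### 1.2 Examples

**Example 1.1** (Exceedances in factor models). Let
$$\Phi^{(i)}(z)=\sum_{j=1}^Dc_{ij}\,\psi_j(z_j),\qquad c_{ij}\ge0,\tag{1.2}$$
where the non-decreasing map $\psi_j$ turns a Gaussian variable into the $j$-th factor or noise. For any $k$, the event that at least $k$ components of $\mathcal Y$ exceed given thresholds is increasing. This covers the conditioning event of the $k$-expected shortfall [OP17], whatever the laws of the factors.

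**Example 1.2** (Two half-planes). Let $A=\{z_1\ge0\}\cup\{z_2\ge t\}$, and start from $(-r,t)$ with $r$ and $t$ large. The proposal is centred at $(-\kappa r,\kappa t)$. It is accepted only if the noise supplies $\kappa r$ in the first coordinate or $(1-\kappa)t$ in the second. Making these two distances equal produces the exponent $\theta_\star$.

### 1.3 Organization of the paper

Section 2 gives the setting and the results. Section 3 examines (1.1) in Student factor models. The main proofs are in Section 4, and Section 5 concludes. Appendix A collects the inequalities that we borrow.

We write $Q(x)=\mathbb P[\mathcal N(0,1)>x]$. Recall that $\log Q(x)\sim-x^2/2$ as $x\to\infty$, and that
$$Q(x+s)\le e^{-s^2/2}Q(x),\qquad x,s\ge0.\tag{1.3}$$
For functions on $\mathbb R^D$, "increasing" and "decreasing" are meant coordinatewise and in the wide sense. The $L_p$ norm of a random variable is $|\cdot|_p$.

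## 2 Main results

### 2.1 Setting

Fix $\kappa\in(0,1)$ and set
$$\sigma=\sqrt{1-\kappa^2},\qquad\beta=\frac{\sigma^2}{(1-\kappa)^2},\qquad\theta_\infty=\frac1{\kappa^2},\qquad\theta_\star=\beta+\frac{\sigma^2}{\kappa^2}=\frac1{\kappa^2}+\frac{2\kappa}{1-\kappa}.$$
For every $\kappa$ we have $\theta_\infty>1$ and $\theta_\star>5.7$.

Let $T_su(z)=\mathbb E\,u(sz+\sqrt{1-s^2}\,\xi)$, and put $T=T_\kappa$ and $R=T_{\sqrt\kappa}$. These operators are self-adjoint on $L_2(\pi)$ and preserve monotonicity, and $R^2=T$.

For a Borel set $A$ with $a:=\pi(A)>0$, let $\pi_A=\pi(\cdot\mid A)$ and $h=T\mathbf 1_A$. The pCN chain $(\mathcal Z_k)$ has kernel
$$\mathcal Pf=T(\mathbf 1_Af)+(1-h)f,$$
which is self-adjoint and positive semidefinite on $L_2(\pi_A)$. Extending $f$ by zero outside $A$, we define
$$\mathcal E(f)=a\,\langle f,(I-\mathcal P)f\rangle_{\pi_A}=\int f^2h\,d\pi-\int(Rf)^2d\pi .$$
We measure mixing by
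$$\delta_A(n)=\sup_{|f|\le1}\operatorname{Cov}\big(f(\mathcal Z_0),f(\mathcal Z_n)\big),\qquad\mathcal Z_0\sim\pi_A .$$
Since $\mathcal P^n$ is positive semidefinite, the Cauchy–Schwarz inequality gives, in stationarity,
$$|\operatorname{Cov}(f(\mathcal Z_0),f'(\mathcal Z_n))|\le\|f\|_\infty\|f'\|_\infty\,\delta_A(n).\tag{2.1}$$
Hence $\delta_A(n)$ is the strong mixing coefficient of the chain, up to absolute constants.

Let $\Phi:\mathbb R^D\to\mathbb R^d$ be measurable. Let $G^{(i)}$ be the unconditional distribution function of $\mathcal Y^{(i)}$, and set $U^{(i)}=G^{(i)}(\mathcal Y^{(i)})$. Composing $g$ with the marginal quantile functions of $\mathcal X$, we write $g(\mathcal X)=\varphi(U)$. The target is $\mathcal I=\mathbb E(\varphi(U)\mid\mathcal Z\in A)$.

### 2.2 The algorithm

We consider Algorithm 3 of [BGT21] in the version of their Section 3.2, where $a$ is taken as known and the complement of $A$ is sampled independently. Start from a deterministic $\mathcal Z_0\in A$. At step $k\ge1$:

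1. Draw $\mathcal Z_k$ from $\mathcal P(\mathcal Z_{k-1},\cdot)$ and, independently, $\mathcal Z_k^c$ from $\pi(\cdot\mid A^c)$.
2. Set
$$\tilde G_k^{(i)}(y)=\frac1{2\sqrt k}+\Big(1-\frac1{\sqrt k}\Big)\frac1k\sum_{l=1}^k\Big(a\mathbf 1_{\Phi^{(i)}(\mathcal Z_l)\le y}+(1-a)\mathbf 1_{\Phi^{(i)}(\mathcal Z^c_l)\le y}\Big).$$
3. Return $V_k$, where $V_k^{(i)}=\tilde G_k^{(i)}(\Phi^{(i)}(\mathcal Z_k))$.

The ideal output is $W_k$, where $W_k^{(i)}=G^{(i)}(\Phi^{(i)}(\mathcal Z_k))$. We study three errors:
$$\Delta_n=\max_i\sup_y|\tilde G_n^{(i)}(y)-G^{(i)}(y)|,\qquad e_n=\varphi(V_n)-\varphi(W_n),\qquad E_n=\frac1n\sum_{k=1}^n\varphi(V_k)-\mathcal I .$$

### 2.3 Assumptions

**(H-i)** $A$ is an increasing Borel set and $a=\pi(A)>0$.

**(H-ii)** We have $a<1$, each $G^{(i)}$ is continuous, and $W_0\in(0,1)^d$.

**(H-iii)** Let $\rho(u)=\min_i\min(u_i,1-u_i)$. There are $\gamma\in[0,1)$ and $C$ such that, on $(0,1)^d$,
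$$|\varphi(u)|\le C\rho(u)^{-\gamma},\qquad|\varphi(u)-\varphi(v)|\le C\,|u-v|_\infty\,(\rho(u)\wedge\rho(v))^{-1-\gamma}.$$

Assumption (A-v) of [BGT21] implies (H-iii) after an arbitrarily small increase of $\gamma$, which does not change the rates below.

### 2.4 Main results

**Theorem 2.1** (Accepted moves). *Assume (H-i) and let $K=9/((1-\kappa)a^4)$. For every bounded measurable $f$ on $A$,*
$$\min_{m\in\mathbb R}\int_A(f-m)^2h\,d\pi\le K\,\mathcal E(f).$$
*Equivalently, the chain of accepted moves, with kernel $f\mapsto T(\mathbf 1_Af)/h$, has spectral gap at least $1/K$ in every dimension.*

The factor $1-\kappa$ cannot be improved, since it is the gap for $A=\mathbb R^D$. We have not optimized the power of $a$. The theorem reduces polynomial mixing to the distribution of $h$.

**Corollary 2.2.** *Assume (H-i). For all $\theta>0$ and $n\ge2$,*
$$\frac14\min\Big\{\frac14,\ \pi_A\Big(h\le\frac1{2n}\Big)\Big\}\le\delta_A(n)\le4\Big(\frac{3\theta K}n\Big)^\theta\int h^{-\theta}d\pi_A .$$

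**Theorem 2.3** (Worst-case mixing). *Fix $a_0\in(0,1)$. Let $\delta(n,D)$ be the supremum of $\delta_A(n)$ over increasing $A\subset\mathbb R^D$ with $\pi(A)\ge a_0$.*

*(i) With constants $C$ depending only on $\kappa,a_0,\theta$, for all $n,D\ge1$,*
$$\delta(n,D)\le Cn^{-\theta}\quad\text{if }0<\theta<\theta_\infty,\qquad\delta(n,D)\le e^{CD}n^{-\theta}\quad\text{if }0<\theta<\theta_\star .$$

*(ii) For any sequence of dimensions $D_n\ge2$,*
$$\delta(n,D_n)=\begin{cases}n^{-\theta_\star+o(1)}&\text{if }D_n/\log n\to0,\\ n^{-\theta_\infty+o(1)}&\text{if }D_n/\log n\to\infty.\end{cases}$$
*Both lower bounds are attained by finite unions of increasing half-spaces, which depend on $n$.*

We now turn to the transform scheme. Set $\zeta_p=\min(1/2,\theta_\star/p)$.

**Theorem 2.4** (Convergence without (1.1)). *Assume (H-i) and (H-ii), and let $\iota>0$. The following bounds hold with constants independent of $n$.*

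*(i) For every $p\ge1$, $|\Delta_n|_p\le Cn^{-\zeta_p+\iota}$. If $\varphi$ is Lipschitz, the same bound holds for $|e_n|_p$ and $|E_n|_p$.*

*(ii) Under (H-iii), for $p\ge1$ with $p\gamma<1$,*
$$|e_n|_p+|E_n|_p\le Cn^{-\frac1{2p}+\frac\gamma2+\iota},\qquad|\mathbb E\varphi(V_n)-\mathcal I|\le Cn^{-\frac12+\frac\gamma2+\iota}.$$

Part (ii) gives the rates of [BGT21, Theorem 2.7, Corollaries 2.8 and 2.9] in their best case $q_{\max}=-1$, without any drift condition. The loss for large $p$ in part (i) cannot be avoided.

**Theorem 2.5** (Lower bound in one fixed model). *For every $d\ge1$ there is a one-factor model $\mathcal Y^{(i)}=\psi(\mathcal Z^{(d+1)})+\mathcal Z^{(i)}$, with $\psi$ an increasing homeomorphism of $\mathbb R$, which has the following property. Let $A=\{\Phi^{(1)}\ge0\}$ and $\varphi(u)=u_1$. Along a sequence $n\to\infty$, for every $\mathcal Z_0\in A$ and $p\ge1$,*
$$\min\big(|\Delta_n|_p,\ |e_n|_p,\ |E_n|_p\big)\ge n^{-\theta_\star/p+o(1)}.$$

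Letting $y\to-\infty$ shows that $\Delta_n\ge1/(2\sqrt n)$. Thus $\zeta_p$ is the exact worst-case order for $\Delta_n$. For Lipschitz $\varphi$, the rate $n^{-1/2+\iota}$ of [BGT21, Theorem 2.10] extends to all increasing events if and only if $p\le2\theta_\star$. This range always contains $p\le11$.

### 2.5 Extensions

#### 2.5.1 Asymptotic variances

Suppose that the chain of accepted moves of an ergodic reversible chain has a spectral gap. By [DL18, Corollary 1], a centred square integrable $f$ then has finite asymptotic variance if and only if $f^2/h$ is integrable. Theorem 2.1 shows that this criterion applies to pCN on every increasing event.

#### 2.5.2 The role of monotonicity

Theorem 2.3(i) is false for general events, even when $D=1$. Take $A=[-b,b]\cup[r,r+1]$, with $\pi([-b,b])\ge a_0$ and $r=(b+\sigma\sqrt{2\log n})/\kappa$. The chain leaves $[r,r+1]$ with probability at most $1/(2n)$ per step. Testing with the indicator of this interval gives $\delta_A(n)\ge n^{1-\theta_\infty+o(1)}$.

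## 3 Student factor models

### 3.1 Equal tail indices

The model of [BGT21, Section 3.2] combines Student and skew-Student variables with the same number $\nu$ of degrees of freedom. The next proposition supplies the verification left open there.

**Proposition 3.1.** *Consider (1.2) with no zero row in $(c_{ij})$. Suppose that $\psi_j=H_j^{-1}\circ(1-Q)$, where $H_j$ is a continuous, strictly increasing distribution function. Suppose that, for a common $\nu>0$, $H_j(-y)\asymp1-H_j(y)\asymp y^{-\nu}$ as $y\to\infty$. Then $A=\bigcap_i\{\Phi^{(i)}\ge y_i\}$ satisfies (1.1).*

*Proof.* The function $w=Q^{-1/\nu}$ is increasing and at least $1$. As $x\to\infty$, we have $\psi_j(x)\asymp-\psi_j(-x)\asymp w(x)$. Hence, for some $c,C>0$ and all real $x$,
$$c\,w(x)-C\,w(-x)\le\psi_j(x)\le C\,w(x)-c\,w(-x).$$
Let $M_i(z)$ and $m_i(z)$ be the largest and smallest of the $z_j$ with $c_{ij}>0$. Summing, and using $w\ge1$ to absorb $y_i$, we get
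$$c'w(M_i)-C'w(-m_i)\le\Phi^{(i)}(z)-y_i\le C'w(M_i)-c'w(-m_i).$$

If $M_i+m_i\ge2s>0$, then $M_i\ge(-m_i)^++s$, so (1.3) gives $w(M_i)\ge e^{s^2/(2\nu)}w(-m_i)$. If $M_i+m_i\le-2s$, the same holds with $M_i$ and $-m_i$ exchanged. Therefore, for $s$ large and all $i$,
$$\{M_i+m_i\ge2s\}\subset\{\Phi^{(i)}\ge y_i\}\subset\{M_i+m_i\ge-2s\}.$$
It follows that $z\in A$ implies $\kappa z+(2s,\dots,2s)\in A$. Since $A$ is increasing, $h(z)\ge Q(2s/\sigma)^D$. $\square$

### 3.2 A Student factor with Gaussian noise

Condition (1.1) can fail when the tails differ. Let $A=\{z_1+\psi(z_2)\ge y\}$, where $\psi$ produces a Student factor. From $z=(y-\psi(x),x)$, a proposal is accepted if and only if
$$\psi(\kappa x+\sigma\xi_2)+\sigma\xi_1\ge\kappa\psi(x)+(1-\kappa)y .$$
Since $\log\psi(x)\sim x^2/(2\nu)$, this fails for each fixed $\xi$ once $x$ is large. So $h(z)\to0$ as $x\to\infty$. Theorem 2.4 still applies to this model.

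## 4 Proofs of the main results

### 4.1 Proof of Theorem 2.1

All integrals are with respect to $\pi$, and $f$ is extended by zero outside $A$. Put $\epsilon=1-\kappa$ and
$$\omega=R\mathbf 1_A,\qquad\mu=\frac{Rf}\omega,\qquad v=\frac{R(f^2)}\omega-\mu^2 .$$
The function $\omega$ is smooth and increasing, with values in $(0,1]$. It satisfies $\int\omega=a$ and $R\omega=h$. The function $\mu$ is smooth and bounded. Since $\int f^2h=\int R(f^2)\,\omega$, we have $\mathcal E(f)=\int\omega^2v$.

**Step 1: control where $\omega$ is not small.** Differentiating the Gaussian kernel gives
$$\nabla\mu(x)=\sqrt{\frac\kappa\epsilon}\,\frac1{\omega(x)}\,\mathbb E\Big[\xi\,\big((f-\mu(x))\mathbf 1_A\big)(\sqrt\kappa\,x+\sqrt\epsilon\,\xi)\Big].$$
By Bessel's inequality, the squared norm of the expectation is at most $\omega(x)v(x)$. Hence $|\nabla\mu|^2\le v/(\epsilon\omega)$.

Apply Lemma A.2 with the weight $\omega^3$, whose integral is at least $a^3$. It gives a constant $m$ such that
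$$\epsilon\int(\mu-m)^2\omega^3\le\frac2{a^3}\,\mathcal E(f).\tag{4.1}$$
Replacing $f$ by $(f-m)\mathbf 1_A$ replaces $\mu$ by $\mu-m$ and leaves $\mathcal E(f)$ unchanged. We may therefore assume $m=0$.

**Step 2: a strict contraction on the whole space.** Let $\phi=1-\epsilon\omega$, a positive decreasing function, and define $\mathcal Lu=R(\phi Ru)$. This operator is positive semidefinite on $L_2(\pi)$.

The Hermite expansion gives $\int u^2-\int(Ru)^2\ge\epsilon\operatorname{Var}_\pi u$. Therefore
$$\int u^2-\langle u,\mathcal Lu\rangle\ge\epsilon J,\qquad J:=\operatorname{Var}_\pi u+\int\omega(Ru)^2 .$$
With $\bar u=\int u$, we also have
$$a\bar u^2\le2\int\omega(Ru)^2+2\int\omega(Ru-\bar u)^2\le2J .$$
So $\int u^2\le3J/a$, and $\|\mathcal L\|\le\lambda:=1-\epsilon a/3$.

**Step 3: transfer to $A$.** We claim that
$$\int\phi\,(Rf)^2\le\lambda\int f^2h.\tag{4.2}$$
Step 2 gives this without the factor $h$. Monotonicity lets us gain that factor.

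Fix $\lambda'>\lambda$ and set $\chi=\sum_{k\ge0}(\mathcal L/\lambda')^k1$. This function is decreasing, at least $1$, and in $L_2(\pi)$. Being decreasing and finite almost everywhere, it is finite everywhere. Moreover $\mathcal L\chi\le\lambda'\chi$.

By Cauchy–Schwarz and the Harris inequality (A.1),
$$(Rf)^2\le R(\mathbf 1_A\chi)\,R(f^2/\chi)\le\omega\,R\chi\;R(f^2/\chi).$$
Multiply by $\phi$, integrate, and use the self-adjointness of $R$. Since $\omega$ is increasing and $\phi R\chi$ is decreasing, (A.1) applies again:
$$\int\phi(Rf)^2\le\int\frac{f^2}\chi\,R(\omega\,\phi R\chi)\le\int\frac{f^2}\chi\,h\,\mathcal L\chi\le\lambda'\int f^2h .$$
Letting $\lambda'\downarrow\lambda$ proves (4.2).

**Step 4: conclusion.** Using $Rf=\omega\mu$, (4.1) and (4.2),
$$\int f^2h=\mathcal E(f)+\int\phi(Rf)^2+\epsilon\int\omega^3\mu^2\le\frac3{a^3}\,\mathcal E(f)+\lambda\int f^2h .$$
Since $1-\lambda=\epsilon a/3$, the theorem follows. $\square$

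### 4.2 Proof of Corollary 2.2

Let $s$ be the minimum in the statement. As $\pi_A$ has no atoms, there is $S\subset A\cap\{h\le1/(2n)\}$ with $\pi_A(S)=s$. Then
$$\operatorname{Cov}(\mathbf 1_S(\mathcal Z_0),\mathbf 1_S(\mathcal Z_n))\ge s\Big(1-\frac1{2n}\Big)^n-s^2\ge\frac s4 .$$

For the upper bound, assume that $M=\int h^{-\theta}d\pi_A$ is finite, and let $|f|\le1$. The optimal $m$ in Theorem 2.1 lies in $[-1,1]$. Hölder's inequality gives
$$\operatorname{Var}_{\pi_A}f\le\int(f-m)^2d\pi_A\le\big(K\langle f,(I-\mathcal P)f\rangle_{\pi_A}\big)^{\frac\theta{1+\theta}}(4M)^{\frac1{1+\theta}} .$$

Apply this to $\mathcal P^kf$, whose variance we call $x_k$. Since $I-\mathcal P^2\ge I-\mathcal P$,
$$x_k-x_{k+1}\ge c\,x_k^{1+1/\theta},\qquad c=K^{-1}(4M)^{-1/\theta}.$$
By convexity, $x_{k+1}^{-1/\theta}\ge x_k^{-1/\theta}+c/\theta$ as long as $x_{k+1}>0$. Hence $x_k\le4M(\theta K/k)^\theta$. The covariance at lag $n$ is at most $x_{\lfloor n/2\rfloor}$, and $\lfloor n/2\rfloor\ge n/3$. $\square$

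### 4.3 Proof of Theorem 2.3

By Corollary 2.2, part (i) follows from the next two lemmas.

**Lemma 4.1.** *Under (H-i), for $1<\theta<\theta_\infty$,*
$$\int_Ah^{-\theta}d\pi\le\int h^{1-\theta}d\pi\le a^{-\frac{\theta-1}{1-\kappa^2\theta}} .$$

*Proof.* For a bounded decreasing $u\ge0$, (A.1) gives
$$\int_Au\,d\pi=\int R(\mathbf 1_Au)\,d\pi\le\int R\mathbf 1_A\,Ru\,d\pi=\int hu\,d\pi .$$
Take $u=h^{-\theta}\wedge N$ and let $N\to\infty$ to get the first inequality. The second is (A.2), applied to $\mathbf 1_A$ with $q=1-\theta$ and $p=1-\kappa^2\theta$. $\square$

**Lemma 4.2.** *Under (H-i), if $a\ge a_0$ and $0<\theta<\theta_\star$, then $\int_Ah^{-\theta}d\pi\le e^{CD}$, with $C=C(\kappa,a_0,\theta)$.*

*Proof.* Choose $\eta>0$ with $(1+\eta)^2\theta<\theta_\star$. There is $c>0$ such that $Q(s)\ge c\,e^{-(1+\eta)(s^+)^2/2}$ for all real $s$. For any $x\in A$, the set $A$ contains $x+\mathbb R_+^D$. Therefore
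$$h(z)\ge c^D\exp\Big(-\frac{1+\eta}{2\sigma^2}\,|(x-\kappa z)^+|^2\Big).$$

Let $z\in A$. We use two choices of $x$.

- The choice $x=z$ gives $|(x-\kappa z)^+|^2=(1-\kappa)^2|z^+|^2$.
- Since $\int|x|^2d\pi_A\le D/a_0$, some $x\in A$ has $|x|^2\le D/a_0$. It gives $|(x-\kappa z)^+|^2\le(1+\eta)\kappa^2|z^-|^2+(1+1/\eta)D/a_0$.

From $|z|^2=|z^+|^2+|z^-|^2$ we obtain
$$\min\big((1-\kappa)^2|z^+|^2,\ \kappa^2|z^-|^2\big)\le\frac{|z|^2}{(1-\kappa)^{-2}+\kappa^{-2}}=\frac{\sigma^2|z|^2}{\theta_\star}.$$
Thus $h(z)\ge\exp\big(-C'D-(1+\eta)^2|z|^2/(2\theta_\star)\big)$ on $A$. A Gaussian integration concludes the proof. $\square$

Part (i) gives the upper bounds in (ii). We now prove the lower bounds.

**The construction.** Choose $b\ge0$ with $Q(-b)\ge a_0$, and set
$$L=\sqrt{2\log(12n)},\qquad r=\frac{b+\sigma L}\kappa,\qquad t=\frac{\kappa+\sigma L}{1-\kappa}.\tag{4.3}$$
By (1.3), $Q(L)\le1/(24n)$. Fix $\eta\in(0,1)$, take $n$ so large that $t>\eta(t+1)$, and put $q=Q(t-\eta(t+1))$.

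Let $v_1,\dots,v_N$ be unit vectors with nonnegative entries and first entry zero, such that
$$\langle v_j,v_l\rangle\le\eta\quad(j\ne l),\qquad(N-1)q\le\frac1{24n}.$$
Define
$$A=\{z_1\ge-b\}\cup\bigcup_{j=1}^N\{\langle v_j,z\rangle\ge t\},\qquad S_j=\{z_1\le-r,\ t\le\langle v_j,z\rangle\le t+1\}.$$
The set $A$ is increasing, has probability at least $a_0$, and contains $S=\bigcup_jS_j$. Each $S_j$ has probability
$$s=Q(r)\big(Q(t)-Q(t+1)\big)=n^{-\theta_\star+o(1)} .$$

Let $Z\sim\pi$ and $Z'=\kappa Z+\sigma\xi$. Condition on values of $Z_1$ and $\langle v_j,Z\rangle$ for which $Z\in S_j$.

- By (4.3), each of the events $\{Z_1'\ge-b\}$ and $\{\langle v_j,Z'\rangle\ge t\}$ has probability at most $Q(L)$.
- For $l\ne j$, both $\langle v_l,Z\rangle$ and $\langle v_l,Z'\rangle$ are Gaussian, with mean at most $\eta(t+1)$ and variance at most $1$. Each exceeds $t$ with probability at most $q$.

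Bonferroni's inequality and a union bound then give
$$\pi(S)\ge Ns\,(1-(N-1)q)\ge\frac{Ns}2,\qquad\int_Sh\,d\pi\le\frac{Ns}{8n}\le\frac{\pi(S)}{4n}.$$
By Markov's inequality, $h\le1/(2n)$ on a subset of $S$ of measure at least $\pi(S)/2$. Corollary 2.2 yields
$$\delta_A(n)\ge\frac{\pi(S)}{16}\ge N\,n^{-\theta_\star+o(1)}.\tag{4.4}$$
The choice $N=1$ is possible whenever $D\ge2$. This proves the first case of (ii).

**High dimension.** Suppose that $D_n/\log n\to\infty$. Let $\eta=2/k$ for an integer $k\ge3$, and take $N=1+\lfloor1/(24nq)\rfloor$. For large $n$,
$$n^{(1-\eta)^2\beta-1+o(1)}\le N\le n^\beta .$$

To construct the vectors, form $m=\lfloor(D_n-1)/k\rfloor$ disjoint blocks of $k$ coordinates, avoiding the first coordinate. A word in $\{1,\dots,k\}^m$ selects one coordinate per block. Associate with it the unit vector equal to $m^{-1/2}$ on the selected coordinates and zero elsewhere. The inner product of two such vectors is the fraction of positions where the words agree.

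By Hoeffding's inequality, at most a fraction $e^{-2m/k^2}$ of all words agree with a given word in more than $\eta m$ positions. A greedy selection therefore gives at least $e^{2m/k^2}$ vectors with pairwise inner products at most $\eta$. This number exceeds $N$ for large $n$.

By (4.4),
$$\liminf_{n\to\infty}\frac{\log\delta(n,D_n)}{\log n}\ge(1-\eta)^2\beta-1-\theta_\star .$$
As $k\to\infty$, the right side tends to $\beta-1-\theta_\star=-\theta_\infty$. $\square$

### 4.4 Proof of Theorem 2.4

We write $x_n\lesssim y_n$ if $x_n\le C_\iota n^\iota y_n$ for every $\iota>0$. Theorem 2.3 gives $\delta_A(n)\lesssim n^{-\theta_\star}$. We may assume that $n$ is large, and we set $m=\lceil\sqrt n\rceil$.

**The deterministic start.** Let $\tau$ be the first acceptance time, so that $\mathbb P[\tau>k]=(1-h(\mathcal Z_0))^k$. Since $\sigma<1$, the proposal from $\mathcal Z_0$ has a bounded density with respect to $\pi$. By invariance of $\pi_A$, there is a constant $M$ such that, for all $k$,
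$$\mathbb P[\tau\le k,\ \mathcal Z_k\in\cdot\,]\le M\pi_A .\tag{4.5}$$

Let $X\in[0,1]$ be a function of $\mathcal Z_0,\dots,\mathcal Z_k$ and of the sequence $\mathcal Z^c$. The measure $\mathbb E(X\mathbf 1_{\tau\le k}\mathbf 1_{\mathcal Z_k\in\cdot})$ has density at most $M$ with respect to $\pi_A$. The Markov property and (2.1) give, for $|f|\le1$,
$$\big|\mathbb E(Xf(\mathcal Z_{k+m}))-\mathbb E(X)\,\pi_A(f)\big|\le2\,\mathbb P[\tau>k]+M\delta_A(m).\tag{4.6}$$

The $U^{(i)}$ are uniform, so $\mathbb P[\rho(U)\le x\mid\mathcal Z\in A]\le2dx/a$. Combining this with (4.5) and $\rho(W_0)>0$, we get, uniformly in $k$ and $x>0$,
$$\mathbb P[\rho(W_k)\le x]\le Cx,\qquad\mathbb E\big(\rho(W_k)^{-p\gamma}\mathbf 1_{\rho(W_k)\le x}\big)\le Cx^{1-p\gamma}\quad\text{if }p\gamma<1.\tag{4.7}$$
The same bounds hold for $U$ given $\mathcal Z\in A$.

**Proof of (i).** We first show that
$$\sup_{|f|\le1}\Big|\frac1n\sum_{k=1}^nf(\mathcal Z_k)-\pi_A(f)\Big|_p\lesssim n^{-\zeta_p}.\tag{4.8}$$
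For the stationary chain and $p>2$, (A.3) shows that the $p$-th power of the left side is $\lesssim n^{-p/2}+n^{-\theta_\star}$. The case $p\le2$ follows from the case $p=3$. For the deterministic start, shift the sum by $m$ steps, which changes the average by at most $2m/n$. Then apply (4.5) at time $m$, noting that $\mathbb P[\tau>m]$ decays faster than any power of $n$. This proves (4.8).

We pass to distribution functions by dyadic chaining with random signs, as in [Rio17, Chapter 7]. The law of $\Phi^{(i)}$ under $\pi_A$ has no atoms. For $1\le j\le\lceil\log_2n\rceil$, choose nested partitions $\mathcal J_j$ of $\mathbb R$ into $2^j$ intervals of equal mass under this law. Let $\nu_n(I)$ be the empirical mass of $I$ minus its true mass. Then
$$\sup_y|\nu_n((-\infty,y])|\le\frac1n+\sum_j\max_{I\in\mathcal J_j}|\nu_n(I)| .$$

For independent uniform signs $\varepsilon_I$, Jensen's inequality gives
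$$\max_{I\in\mathcal J_j}|\nu_n(I)|\le\mathbb E_\varepsilon\Big|\sum_{I\in\mathcal J_j}\varepsilon_I\nu_n(I)\Big| .$$
For fixed signs, the last sum is covered by (4.8). By Minkowski's inequality, the supremum over $y$ has $L_p$ norm $\lesssim n^{-\zeta_p}$.

The same argument applies to the independent sample, and the mollification adds at most $n^{-1/2}$. Hence $|\Delta_n|_p\lesssim n^{-\zeta_p}$.

If $\varphi$ is Lipschitz, then $|e_k|\le C\Delta_k$. The bound for $E_n$ follows from (4.8) and the identity
$$E_n=\frac1n\sum_{k=1}^ne_k+\Big(\frac1n\sum_{k=1}^n\varphi(W_k)-\mathcal I\Big).\tag{4.9}$$

**Proof of (ii).** Put $x_n=1/(2\sqrt n)$ and $\rho_n=\rho(W_n)$. By construction, $\rho(V_n)\ge x_n$ and $|V_n-W_n|_\infty\le\Delta_n$. Use the second bound of (H-iii) when $\rho_n\ge\max(x_n,2\Delta_n)$, and the first otherwise. This gives
$$|e_n|^p\le C\rho_n^{-p\gamma}\mathbf 1_{\rho_n<x_n}+Cx_n^{-p\gamma}\min(1,\Delta_n/\rho_n)\mathbf 1_{\rho_n\ge x_n}.\tag{4.10}$$
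By (4.7), the first term has expectation at most $Cx_n^{1-p\gamma}$.

For the second term, we separate $\Delta_n$ from $W_n$. Deleting the last $m$ samples gives $\Delta_n\le\Delta':=\Delta_{n-m}+Cn^{-1/2}$, and $\mathbb E\Delta'\lesssim n^{-1/2}$ by (i). Summing over the $O(\log n)$ numbers $x=2^{-j}\in[x_n,1]$,
$$\min(1,\Delta_n/\rho_n)\mathbf 1_{\rho_n\ge x_n}\le\sum_x\min(1,2\Delta'/x)\,\mathbf 1_{\rho_n\le x}.$$
By (4.6) with $k=n-m$, each summand has expectation at most
$$\frac{2\,\mathbb E\Delta'}x\cdot\frac{2dx}a+2\,\mathbb P[\tau>n-m]+M\delta_A(m)\lesssim n^{-1/2}.$$
So (4.10) yields $\mathbb E|e_n|^p\lesssim n^{-(1-p\gamma)/2}$, as required. Minkowski's inequality gives the same $L_p$ rate for the first term of (4.9).

For the second term of (4.9), let $\varphi_n=\varphi\mathbf 1_{\rho\ge x_n}$. By (4.7), replacing $\varphi$ by $\varphi_n$ in both the sum and $\mathcal I$ costs at most $Cx_n^{1/p-\gamma}$ in $L_p$. Since $|\varphi_n|\le Cn^{\gamma/2}$ and $\zeta_p\ge1/(2p)$, the bound for $E_n$ follows from (4.8).

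Finally, the same truncation and (4.6) with $X=1$ give $|\mathbb E\varphi(W_n)-\mathcal I|\lesssim n^{-(1-\gamma)/2}$. Adding $|e_n|_1$ proves the weak error bound. $\square$

### 4.5 Proof of Theorem 2.5

The event involves only two coordinates, which themselves form a pCN chain. Call them $z_1$ (the noise) and $z_2$ (the input of the factor), so that $A=\{z_1+\psi(z_2)\ge0\}$.

**The model.** Start with $b_1=1$. Given $b_j$, choose an integer $n_j$, define $r_j,t_j$ by (4.3) with $(b,n)=(b_j,n_j)$, and set $b_{j+1}=r_j+2$. We take $n_j$ so large that $b_j\le\sqrt{\log n_j}/j$ and, for $j\ge2$, $t_j>t_{j-1}+1$.

Let $\psi(x)=x$ for $x\le0$. On $[0,\infty)$, interpolate linearly between the values
$$\psi(0)=0,\qquad\psi(t_j)=b_j,\qquad\psi(t_j+\tfrac12)=r_j+1 .$$
Then $\psi$ is an increasing homeomorphism and $\mathbb R_+^2\subset A$. Because of the Gaussian noise, each $G^{(i)}$ is continuous and strictly increasing. So (H-i) and (H-ii) hold.

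We drop the index $j$ and let $j\to\infty$. Put $S=[-r-1,-r]\times[t+\frac12,t+1]$. On $S$ we have $0\le\Phi^{(1)}\le2$. Since $A\subset\{z_1\ge-b\}\cup\{z_2\ge t\}$, we also have $h\le2Q(L)\le1/(12n)$ on $S$.

**Entering $S$.** Let $l$ be the least integer with $\kappa^lt\le1$, so that $l=O(\log t)$. Define subsets of $A$ by
$$B_0=[0,1]^2,\qquad B_i=[0,1]\times[\kappa^{l-i}t,\kappa^{l-i}t+1]\quad(0<i<l),\qquad B_l=S .$$
For $z\in B_{i-1}$ and $z'\in B_i$,
$$z_2'-\kappa z_2=\sigma^2\kappa^{l-i}t+O(1),\qquad z_1'-\kappa z_1=-r\mathbf 1_{i=l}+O(1).$$
Each $B_i$ has area at least $1/2$, and $\sigma^2\sum_{k\ge0}\kappa^{2k}=1$. Hence, from any point of $B_0$, the chain visits $B_1,\dots,B_l$ in its next $l$ steps with probability at least
$$\exp\Big(-\frac{t^2}2-\frac{r^2}{2\sigma^2}-C(t+r)\Big)=n^{-\beta-\kappa^{-2}+o(1)}=n^{-\theta_\star-1+o(1)} .$$
It then rejects the next $n$ proposals with probability at least $1/2$.

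Fix a small $\eta>0$. For $k\in[\eta^2n/4,\eta^2n/2]$, consider the event that $\mathcal Z_{k+i}\in B_i$ for $0\le i\le l$ and that the chain then stays put until time $n$. These events are disjoint, because $k+l$ is the last acceptance time up to $n$. By (4.6), $\mathbb P[\mathcal Z_k\in B_0]\to\pi_A(B_0)>0$, uniformly over these $k$. Their union $\Omega_n$ therefore satisfies
$$\mathbb P[\Omega_n]\ge n^{-\theta_\star+o(1)} .$$

**The errors on $\Omega_n$.** On this event the chain is constant during $[\eta^2n,n]$. Let $\eta n\le k\le n$. At least a fraction $1-\eta$ of the first $k$ states equal $\mathcal Z_k$, and all draws from $A^c$ have $\Phi^{(1)}<0\le\Phi^{(1)}(\mathcal Z_k)$. So, for large $n$,
$$V_k^{(1)}\ge(1-k^{-1/2})(1-\eta)\ge1-2\eta .$$
On the other hand, $W_n^{(1)}\le G^{(1)}(2)<1$ and $\mathcal I=1-a/2$. Thus, on $\Omega_n$,
$$\Delta_n\ge e_n\ge1-2\eta-G^{(1)}(2),\qquad E_n\ge(1-\eta)(1-2\eta)-1+\frac a2 .$$
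For $\eta$ small, both right sides are positive constants. Each of the three $L_p$ norms is then at least a constant times $\mathbb P[\Omega_n]^{1/p}$. $\square$

## 5 Conclusion

On an increasing event of given probability, the polynomial order of mixing of pCN is determined by its rejections. The worst-case exponent is $\theta_\star$ in dimension $2\le D=o(\log n)$, and $\kappa^{-2}$ when $D/\log n\to\infty$. The heavy-tail rates of the transform scheme hold without a lower bound on the acceptance probability, while its order $1/2$ for Lipschitz statistics holds in $L_p$ on all increasing events exactly when $p\le2\theta_\star$.

Two questions remain open: the exponent when $D$ is proportional to $\log n$, and the optimal dependence on $\pi(A)$. In particular, our bounds describe convergence in $n$ and do not establish efficiency as $\pi(A)\to0$.

## A Appendix

### A.1 Three known inequalities

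*Harris inequality* (see [EPW67]). Under a product probability measure on $\mathbb R^D$, an increasing function and a decreasing function are non-positively correlated. Hence, for measurable $u,v\ge0$ with $u$ increasing and $v$ decreasing,
$$R(uv)\le Ru\;Rv.\tag{A.1}$$

*Reverse hypercontractivity* ([Bor82]; see also [MOS13]). If $u\ge0$, $q<0<p<1$ and $\kappa^2\le(1-p)/(1-q)$, then
$$\Big(\int(Tu)^qd\pi\Big)^{1/q}\ge\Big(\int u^pd\pi\Big)^{1/p}.\tag{A.2}$$

*Rosenthal inequality under mixing* (the bounded case of [Rio17, Theorem 6.3]). Let $(X_k)$ be stationary, centred and bounded by $2$. Let $\alpha_k$ be its strong mixing coefficients, with $\alpha_0=1$. For $p>2$,
$$\mathbb E\Big|\sum_{k=1}^nX_k\Big|^p\le C_p\Big(n\sum_{k=0}^{n-1}\alpha_k\Big)^{p/2}+C_p\,n\sum_{k=0}^{n-1}(k+1)^{p-2}\alpha_k.\tag{A.3}$$

### A.2 A Poincaré inequality for increasing weights

**Theorem A.1** ([FF25, Theorem 1.6]). *Let $B\subset\{-1,1\}^N$ be increasing, of density $b>0$, and let $x$ be uniform on $B$. Write $x^{\oplus i}$ for $x$ with its $i$-th sign flipped. For every $f:B\to\mathbb R$,*
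$$\operatorname{Var}f(x)\le\frac1{1-\sqrt{1-b}}\cdot\frac14\,\mathbb E\sum_{i:\,x^{\oplus i}\in B}\big(f(x)-f(x^{\oplus i})\big)^2 .$$

The first factor is at most $2/b$. We need the following Gaussian consequence.

**Lemma A.2.** *Let $w:\mathbb R^D\to[0,1]$ be continuous and increasing, with $b=\int w\,d\pi>0$. For every bounded smooth $u$,*
$$\min_m\int(u-m)^2w\,d\pi\le\frac2b\int|\nabla u|^2w\,d\pi .$$

*Proof.* The set $B=\{(z,s)\in\mathbb R^{D+1}:Q(s)\le w(z)\}$ is increasing. It has Gaussian measure $b$ and a negligible boundary. Under the Gaussian law conditioned on $B$, the variable $z$ has law $w\,d\pi/b$.

Suppose first that $u$ has compact support. Replace each of the $D+1$ coordinates by a sum of $N$ independent signs divided by $\sqrt N$. Apply Theorem A.1 to the preimage of $B$ and to the function $u(z)$. By Taylor's formula, one quarter of the sum of all squared flip differences is $|\nabla u(z)|^2+O(N^{-1/2})$, uniformly. The central limit theorem gives the claim as $N\to\infty$.

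For general $u$, we may assume that the right side is finite. Apply the result to $u\,\vartheta(\cdot/k)$, where $\vartheta$ is a smooth compactly supported function equal to $1$ near the origin. Dominated convergence as $k\to\infty$ concludes the proof. $\square$

## References

[ALPW22] C. Andrieu, A. Lee, S. Power, and A.Q. Wang. Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.*, 50, 2022.

[ALPW24] C. Andrieu, A. Lee, S. Power, and A.Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.*, 34, 2024.

[BGT21] C. Bénézet, E. Gobet, and R. Targino. Transform MCMC schemes for sampling intractable factor copula models. Preprint, September 3, 2021.

[Bor82] C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 180, 1982.

[CP26] Y. Chen and Y. Peres. Mixing time under monotone censoring. arXiv:2609.16515, 2026.

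[CSY25] F. Chang, G. Sun, and L. Yu. Functional inequalities and random walks on increasing subsets of the hypercube. arXiv:2506.09852, 2025.

[DFM16] A. Durmus, G. Fort, and E. Moulines. Subgeometric rates of convergence in Wasserstein distance for Markov chains. *Ann. Inst. Henri Poincaré Probab. Stat.*, 52, 2016.

[DL18] G. Deligiannidis and A. Lee. Which ergodic averages have finite asymptotic variance? *Ann. Appl. Probab.*, 28, 2018. Numbering as in arXiv:1606.08373.

[DM14] J. Ding and E. Mossel. Mixing under monotone censoring. *Electron. Commun. Probab.*, 19, 2014.

[EPW67] J.D. Esary, F. Proschan, and D.W. Walkup. Association of random variables, with applications. *Ann. Math. Statist.*, 38, 1967.

[FF25] Y. Fei and R. Ferreira Pinto Jr. On the spectral expansion of monotone subsets of the hypercube. arXiv:2505.02685, 2025.

[GL15] E. Gobet and G. Liu. Rare event simulation using reversible shaking transformations. *SIAM J. Sci. Comput.*, 37, 2015.

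[HSV14] M. Hairer, A.M. Stuart, and S.J. Vollmer. Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions. *Ann. Appl. Probab.*, 24, 2014.

[KR26] M. Kim and V. Rao. Spectral gap inheritance for Metropolis–Hastings with reversible proposals. arXiv:2611.02381, 2026.

[Lig91] T.M. Liggett. $L_2$ rates of convergence for attractive reversible nearest particle systems: the critical case. *Ann. Probab.*, 19, 1991.

[MOS13] E. Mossel, K. Oleszkiewicz, and A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.*, 23, 2013.

[OP17] D.H. Oh and A.J. Patton. Modeling dependence in high dimensions with factor copulas. *J. Bus. Econom. Statist.*, 35, 2017.

[Rio17] E. Rio. *Asymptotic Theory of Weakly Dependent Random Processes*. Springer, 2017.

[Tal96] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16, 1996.
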